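# Moving Factor Spaces in Additive Volatility Tensor Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tensor factor models for large volatility matrices aim to capture time-varying eigenvectors by letting the factor volatility depend on covariates through an additive sieve. This paper asks how much the factor space can move in such a model. We show that a smooth additive positive semidefinite matrix function of constant rank $r$ has a column space that depends on at most $r$ covariates, whatever the Tucker ranks and the sieve dimension. The bound is attained. We then prove a stable version, which is a matrix analogue of the Friedgut–Kalai–Naor theorem. If a rank-$r$ factor volatility with condition number $\kappa$ is within $\varepsilon$ of an additive function, then a bounded number of covariates explains its factor space up to squared error $O(\varepsilon)$. The constants are free of the numbers of assets and covariates. The power of $\varepsilon$ is optimal, and so is the logarithmic order $r\log\kappa$ of the number of covariates retained. These results give lower bounds on the error of every additive predictor, including PT-POET.

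## 1 Introduction

Predicting a large volatility matrix from high-frequency data requires a reduction of dimension. The usual device is a decomposition into low-rank and sparse parts (Fan et al., 2013; Aït-Sahalia and Xiu, 2017). Dynamic versions include the factor GARCH-Itô model (Kim and Fan, 2019) and the factor and idiosyncratic VAR-Itô model (Shin et al., 2021). Both keep the factor eigenvectors fixed, although there is evidence that loadings change over time (Su and Wang, 2017; Kong et al., 2023).

Choi and Kim (2024) respond by stacking the daily matrices into a tensor with a Tucker structure. Its time loadings are additive functions of covariates, such as the daily, weekly and monthly averages of Corsi (2009), and their PT-POET procedure estimates these functions by projected PCA (Fan et al., 2016). In their formulation the daily rank equals the cross-sectional Tucker rank. The eigenvectors may therefore rotate, but only inside one fixed space. The evident way to let that space move is to take the Tucker rank larger than the daily rank. To our knowledge, what this achieves has not been examined.

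This paper shows that it achieves a limited amount, and determines the limit. With $r$ daily factors, at most $r$ covariates can move the factor space, and a linear index of several covariates cannot move it at all. The cause is the combination of additivity, positivity and constant rank, so larger Tucker ranks and richer sieves do not help. We then show that the restriction persists when additivity holds only approximately. Motion of the factor space that is spread over too many covariates forces a prediction error that no amount of data removes.

The closest results on approximate additivity concern scalar functions. Friedgut et al. (2002) proved that a nearly affine Boolean function is nearly a function of one variable. Jendrej et al. (2015) and Rubinstein and Safra (2015) extended this to sums of general independent variables. Montanaro and Osborne (2010) treat Pauli expansions, and Filmus et al. (2026) treat Boolean functions on a Grassmann scheme. In our problem the values lie on a manifold of arbitrarily high dimension. The function itself can depend on every covariate, and only its column space is rigid. The pointwise step of our exact theorem is related to rank arguments for determinantal representations (Mignon and Ressayre, 2004; Kummer, 2016). In covariance regression, Hoff and Niu (2012) model loadings linearly in the covariates, and Franks (2020) confines the variation to a fixed subspace. We know of no earlier bound on the number of covariates that can move the column space.

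Section 2 sets up the model, and Section 3 states the results. Section 4 gives examples showing that they are sharp. Section 5 concludes. All proofs are in the Appendix.

## 2 Model Setup and Additive Predictors

We write $\|A\|$, $\|A\|_F$ and $\|A\|_{\max}$ for the operator, Frobenius and elementwise norms, $A^+$ for the pseudoinverse, and $\operatorname{col}A$ for the column space. For $S\subset[d]=\{1,\dots,d\}$, $x_S$ and $x_{-S}$ are the coordinates of $x$ inside and outside $S$. Let $p>r\ge1$ and $\kappa\ge1$. We denote by $\mathcal M_{r,\kappa}$ the set of positive semidefinite $p\times p$ matrices of rank $r$ whose nonzero eigenvalues lie in $[1,\kappa]$. Constants $C$ depend only on $r$ and $\kappa$ and may change from line to line.

### 2.1 A Model Setup

The integrated volatility matrix of $p$ assets on day $l$ is
$$\Gamma_l=p\,\Psi(x_l)+\Sigma_l .$$
The $d$ covariates in $x_l$ are known on day $l-1$, and the idiosyncratic part $\Sigma_l$ is a martingale. The matrix $\Psi(x)$ is positive semidefinite of rank $r$, and the multiplier $p$ reflects pervasiveness. After $D$ days, the target is $\Gamma^*(x)=p\Psi(x)+\Sigma_D$ at $x=x_{D+1}$. We call $\operatorname{col}\Psi(x)$ the *factor space*, denote its orthogonal projection by $P(x)$, and put $P^\perp=I-P$.

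Choi and Kim (2024) specify
$$\Psi(x)=\mathcal F\times_1Q\times_2Q\times_3g(x)=\sum_{k=1}^{r_2}g_k(x)\,QF_kQ^\top,\qquad g_k(x)=\sum_{i=1}^dg_{ki}(x_i),\tag{2.1}$$
where $Q$ is $p\times r_1$ and the $F_k$ are the slices of the core tensor $\mathcal F$. Hence $\Psi$ is *additive*:
$$\Psi(x)=\sum_{i=1}^dA_i(x_i).\tag{2.2}$$
Conversely, every symmetric additive function has the form (2.1). The smallest admissible Tucker ranks are
$$r_1=\dim\sum_x\operatorname{col}\Psi(x),\qquad r_2=\dim\operatorname{span}\{\Psi(x)\}_x .$$
The factor space is constant exactly when $r_1=r$, which is the case that Choi and Kim analyze. We leave $r_1$ and $r_2$ unrestricted.

### 2.2 Additive Predictors

Now let $\Psi$ be possibly non-additive. For a product probability measure $\nu$ on the covariates, define
$$\varepsilon^2=\inf_{A\text{ additive}}E_\nu\|\Psi-A\|_F^2,\qquad V_k=\min_{|S|\le k}E_\nu\|P-E_\nu(P\mid x_S)\|_F^2 .$$
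Thus $V_k$ is the variation of the factor space that the best $k$ covariates leave unexplained.

Given the sample, the PT-POET forecast $\widehat\Gamma(x)$ is additive in $x$ for every choice of ranks and sieve dimension. Suppose that the law $\mu$ of the covariates satisfies $\mu\ge c_0\nu$ for some $c_0>0$, which allows them to be dependent. The function $(\widehat\Gamma-\Sigma_D)/p$ is additive and $\|\cdot\|_{\max}\ge p^{-1}\|\cdot\|_F$. Therefore every additive predictor satisfies, for every sample,
$$\int\|\widehat\Gamma(x)-\Gamma^*(x)\|_{\max}^2\,\mu(dx)\ \ge\ c_0\,\varepsilon^2 .\tag{2.3}$$
Our aim is to bound $\varepsilon$ from below in terms of the motion of the factor space.

## 3 Rigidity Properties

We begin with exactly additive models.

**Assumption 3.1.** The function $\Psi$ on $[0,1]^d$ is additive and continuously differentiable, and $\Psi(x)$ is positive semidefinite of rank $r$ for every $x$.

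**Theorem 3.1.** *Under Assumption 3.1, there is a set $S\subset[d]$ with $|S|\le r$ such that $P(x)$ depends only on $x_S$. For every $r$, the bound is attained by an additive quadratic.*

**Remark 3.1.** The Hölder condition of Choi and Kim (2024) implies the smoothness required here. The set $S$ is the same for all $x$, so the model cannot escape the bound by using different covariates in different market regimes. The remaining covariates can still change eigenvalues and rotate eigenvectors within the factor space.

The next result describes the motion that remains possible. Write $r=2^{4a+b}c$ with $c$ odd and $0\le b\le3$, and let $\rho(r)=8a+2^b$ be the Hurwitz–Radon number.

**Proposition 3.1.** *Suppose that Assumption 3.1 holds.*

*(i) At each $x$, the nonzero derivatives $\partial_iP(x)$ are linearly independent. In particular, if $P$ is a function of an index $b^\top x$ with at least two nonzero weights, then $P$ is constant.*

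*(ii) If $s\ge1$ of these derivatives are nonzero at some point, then $r_2\ge s+2$.*

*(iii) If the $A_i$ are polynomials of degree at most $J$, then $r_1\le r(\lfloor J/2\rfloor+1)$, whatever $d$ is.*

*(iv) At each $x$, at most $\rho(r)$ covariates turn all $r$ factor directions, in the sense that $\operatorname{rank}(P\,\partial_iP)=r$.*

*The bounds in (ii)–(iv) are attained.*

**Remark 3.2.** The empirical study of Choi and Kim (2024) uses three factors, $r_2\le2$ and a polynomial sieve with $J=2$. With $r_2\le2$, no increase of $r_1$ lets the factor space move. With larger $r_2$ it can move, but only within six dimensions, and at any point only one covariate can turn all three directions. A HAR index of the daily, weekly and monthly covariates cannot drive it for any $r_1$, $r_2$ or $J$.

We now drop both additivity and smoothness.

**Assumption 3.2.** The function $\Psi$ is measurable with values in $\mathcal M_{r,\kappa}$, and $\nu$ is an arbitrary product probability measure.

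**Theorem 3.2.** *There is an absolute constant $C_0$ such that, under Assumption 3.2,*
$$V_k\le C\,\varepsilon\qquad\text{for all }k\ge(C_0\kappa)^{r+2}.\tag{3.1}$$
*The constant $C$ depends only on $r$ and $\kappa$. Moreover:*

*(i) for no fixed $k$ can the right side be replaced by $o(\varepsilon)$;*

*(ii) if $r\ge3$, $\kappa\ge32$ and $k<(\kappa/32)^{(r-2)/2}$, then (3.1) fails for every $C$.*

**Remark 3.3.** For $r\ge3$ and $\kappa\ge64$, the least $k$ for which a bound of the form (3.1) holds therefore satisfies $\log k\asymp r\log\kappa$. The contrast with Theorem 3.1 comes from rare, large jumps of the factor space (Section 4.2). For $\Psi=\operatorname{diag}(f,1-f)$ with Boolean $f$, the order $\varepsilon$ agrees with the variance-free consequence of Rubinstein and Safra (2015), who need only one variable in that case.

Smoothness restores the threshold $r$.

**Theorem 3.3.** *Suppose that Assumption 3.2 holds with $\nu$ uniform on $[0,1]^d$. Suppose also that $\Psi$ is continuously differentiable and that, for some $L>0$ and $\alpha\in(0,1]$ and all $i,x,y$,*
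$$\|\partial_i\Psi(x)\|_F\le L,\qquad\|\partial_i\Psi(x)-\partial_i\Psi(y)\|_F\le L\|x-y\|^\alpha .$$
*For each $\eta>0$ there is $c=c(r,\kappa,L,\alpha,\eta)>0$, independent of $p$ and $d$, such that $V_r\ge\eta$ implies $\varepsilon\ge c$.*

**Remark 3.4.** By (2.3), if $V_r$ stays bounded away from zero in this class, then no additive predictor is consistent in integrated max norm. This holds however fast the number of days, the sampling frequency, the Tucker ranks and the sieve dimension grow. It does not conflict with the rates of Choi and Kim (2024), whose assumptions give $\varepsilon=0$ and a constant factor space.

The constant in Theorem 3.3 comes from compactness and is not explicit. When the loadings are additive, as in conditional beta models, we obtain the threshold $r$ with the optimal power and an explicit constant.

**Proposition 3.2.** *Let $\nu$ be any product probability measure. Let $\Psi=BB^\top$ with $B(x)=B_0+\sum_iB_i(x_i)$, where the $B_i$ are bounded, centered $p\times r$ matrix functions. Order the covariates so that $\beta_i=E\|B_i\|_F^2$ is nonincreasing. Then*
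$$\sum_{i>r}\beta_i\le32\,(r+1)^{7/2}\,\varepsilon .$$

## 4 Examples

The examples can be placed in any higher dimension $p$ by an isometric embedding, which changes none of the quantities above.

### 4.1 Additive Models with Moving Factor Spaces

Let $Z_1,\dots,Z_d$ be matrices with $r$ rows such that $Z_i^\top Z_j+Z_j^\top Z_i=0$ for $i\ne j$. Put $Z(x)=\sum_ix_iZ_i$. Then
$$\Psi(x)=\begin{pmatrix}I_r\\Z(x)^\top\end{pmatrix}\begin{pmatrix}I_r&Z(x)\end{pmatrix}=\begin{pmatrix}I_r&\sum_ix_iZ_i\\\sum_ix_iZ_i^\top&\sum_ix_i^2Z_i^\top Z_i\end{pmatrix}$$
is an additive quadratic of rank $r$. Its kernel is $\{(-Z(x)w,w)\}_w$, and $\operatorname{rank}(P\,\partial_iP)=\operatorname{rank}Z_i$.

Take the $Z_i$ to be $d\le r$ distinct standard basis vectors. Then all $d$ covariates move the factor space and $r_2=d+2$. This attains Theorem 3.1 and Proposition 3.1(ii).

The Hurwitz–Radon theorem states that the largest number of pairwise anticommuting, skew-symmetric, orthogonal real $r\times r$ matrices is $\rho(r)-1$ (see Shapiro, 2000). Taking these and $I_r$ as the $Z_i$ attains part (iv). Part (iii) is attained by $\Psi=BB^\top$ with $B=(I_r,x_1I_r,\dots,x_1^{\lfloor J/2\rfloor}I_r)^\top$.

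### 4.2 Sharpness of Theorem 3.2

For part (i), let $x$ be uniform on $\{\pm1\}^d$ with $d=k+2$, and put
$$w=\frac{(1,\delta x_1,\dots,\delta x_d)^\top}{\sqrt{1+d\delta^2}},\qquad\Psi=ww^\top\oplus I_{r-1}.$$
Only the entries $w_iw_j$ with distinct $i,j\ge1$ are non-additive, so $0<\varepsilon\le d\delta^2$. The entries $w_0w_i$ give $V_k\ge2\delta^2/(1+d\delta^2)^2$. Letting $\delta\to0$ proves the claim.

For part (ii), take a maximal $\sqrt{32/\kappa}$-separated set $t_1,\dots,t_d$ in the unit ball of $\mathbb R^{r-2}$. Comparing volumes gives $d\ge(\kappa/32)^{(r-2)/2}$. The unit vectors $v_i\in\mathbb R^{r-1}$ proportional to $(1,t_i)$ satisfy, for $i\ne j$,
$$1-|v_i^\top v_j|\ge\tfrac12\{1-(v_i^\top v_j)^2\}\ge\|t_i-t_j\|^2/8\ge4/\kappa .$$
Define
$$\Phi_0=I_{r-1}\oplus0\oplus2,\qquad\Phi_i=\tfrac\kappa2(I_{r-1}-v_iv_i^\top)\oplus1\oplus1 .$$
These lie in $\mathcal M_{r,\kappa}$. So does $\Phi_i+\Phi_j-\Phi_0$ for $i\ne j$, because its first block has eigenvalues in $[1,\kappa-1]$ and its other blocks are $2$ and $0$.

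Let the $x_i$ be independent Bernoulli variables with mean $\pi$. Put $\Psi(x)=\Phi_0+\sum_ix_i(\Phi_i-\Phi_0)$ when $\sum_ix_i\le2$, and $\Psi(x)=\Phi_0$ otherwise. Then $\varepsilon=O(\pi^{3/2})$ as $\pi\to0$. Each $\Phi_i$ has a different column space from $\Phi_0$, so omitting any covariate leaves a variation of at least a constant times $\pi$. Hence $V_k/\varepsilon\to\infty$ for every $k<d$.

## 5 Conclusion

This paper determines how many covariates can move the factor space of an additive volatility tensor. The answer is the number of daily factors, and the restriction is stable uniformly in the numbers of assets and covariates.

In practice, a moving factor space needs $r_1>r$ and $r_2\ge3$. If it responds to more than $r$ covariates, or to an index of several covariates, the sieve must contain interactions. Pairwise products suffice when the loadings are additive.

We have not determined the best dependence of $c$ on $\eta$ in Theorem 3.3, or the exact power of $\kappa$ between $(r-2)/2$ and $r+2$ in Theorem 3.2.

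## Appendix: Proofs

### A.1 Proofs of Theorem 3.1 and Proposition 3.1

Since the rank is constant, $P$ is continuously differentiable. Differentiating $\Psi P^\perp=0$ gives $\partial_i\Psi\,P^\perp=\Psi\,\partial_iP$. Together with $P^2=P$, this yields
$$P^\perp\partial_i\Psi\,P^\perp=0,\qquad\partial_iP=\Psi^+\partial_i\Psi\,P^\perp+P^\perp\partial_i\Psi\,\Psi^+.\tag{A.1}$$
Put $H_i=(\Psi^+)^{1/2}\partial_i\Psi\,P^\perp=\Psi^{1/2}\partial_iP$. The conditions $\partial_iP=0$, $H_i=0$ and $\operatorname{col}\partial_i\Psi\subset\operatorname{col}\Psi$ are equivalent.

By additivity, $\partial_i\Psi$ depends only on $x_i$. We may therefore differentiate the first identity in (A.1) with respect to $x_j$, $j\neq i$. Using both identities, we obtain
$$H_i^\top H_j+H_j^\top H_i=0\qquad(i\ne j).\tag{A.2}$$

**Proof of Theorem 3.1.** Call $i$ *active* if $\partial_iP$ is not identically zero. We prove the following claim.

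*Let $T\subset[d]$ contain an active index. Let $W$ be a subspace containing $\operatorname{col}\partial_i\Psi(x)$ for all $i\in T$ and all $x$. Then there are a nonempty $S\subset T$ and a subspace $W'$ such that $|S|+\dim W'\le\min(r,\dim W)$ and $W'$ contains $\operatorname{col}\partial_j\Psi(x)$ for all $j\in T\setminus S$ and all $x$.*

Start with $T=[d]$ and $W=\mathbb R^p$, and apply the claim repeatedly, replacing $(T,W)$ by $(T\setminus S,W')$. This removes all active indices, and it removes at most $r$ indices in total. So the claim proves the bound, and Section 4.1 shows that the bound is attained.

To prove the claim, choose $x^*$ to maximize the size of $S=\{i\in T:\partial_iP(x^*)\ne0\}$. Choose a compact box $O\subset[0,1]^S$ with nondegenerate sides that contains $x_S^*$ and on which $\partial_iP(\cdot,x^*_{-S})\ne0$ for all $i\in S$. Put
$$W'=W\cap\bigcap_{z\in O}\operatorname{col}\Psi(z,x^*_{-S}).$$

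Fix $j\in T\setminus S$. Write $P(z,t)$ for the projection at $x_S=z$ and $x_j=t$, with the other coordinates at $x^*$. The set
$$G=\{t\in[0,1]:P(\cdot,t)=P(\cdot,x_j^*)\text{ on }O\}$$
is closed and nonempty. If $t\in G$, the derivatives $\partial_iP(z,t)$, $i\in S$, are nonzero for all $z\in O$. By compactness they remain nonzero when $t$ varies in a neighborhood. The maximality of $|S|$ forces $\partial_jP=0$ there, so $G$ is also open.

Hence $G=[0,1]$ and $\partial_jP(z,t)=0$ on $O\times[0,1]$. It follows that $\operatorname{col}\partial_j\Psi$, which depends only on $t$, lies in $\operatorname{col}\Psi(z,x^*_{-S})$ for every $z\in O$. It therefore lies in $W'$.

It remains to count dimensions at $x^*$. Choose $v\in\ker\Psi$ with $H_iv\ne0$ for all $i\in S$, which is possible because a real vector space is not a finite union of proper subspaces. By (A.1), the vectors $w_i=\partial_i\Psi\,v$ are nonzero elements of $W\cap\operatorname{col}\Psi$. By (A.2), they are pairwise orthogonal for the inner product that $\Psi^+$ defines on $\operatorname{col}\Psi$.

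If $w\in W'$, then $Pw=w$ throughout $O$. Thus $0=v^\top\partial_iP\,w=w_i^\top\Psi^+w$ for $i\in S$, and the $w_i$ are also orthogonal to $W'$. Consequently $|S|+\dim W'\le\dim(W\cap\operatorname{col}\Psi(x^*))$, which proves the claim. ∎

The proof does not use $p<\infty$. It applies unchanged to rank-$r$ operators on $\ell^2$ that are continuously differentiable in Hilbert–Schmidt norm.

**Proof of Proposition 3.1.** (i) Taking traces in (A.2) shows that the $H_i=\Psi^{1/2}\partial_iP$ are orthogonal, so the nonzero $\partial_iP$ are independent. If $P$ is a function of $b^\top x$, then $b_j\partial_iP=b_i\partial_jP$ for all $i,j$. With two nonzero weights, independence forces all derivatives to vanish.

(ii) Let $x$ be the given point and choose $x'$ with $P(x')\ne P(x)$. The span of the values of $\Psi$ contains $\Psi(x)$, $\Psi(x')$ and the $s$ corresponding derivatives $\partial_i\Psi(x)$. Consider a vanishing linear combination of these matrices. Multiplying it by $P^\perp(x)$ on both sides shows that $\Psi(x')$ has coefficient zero. Multiplying on the right only and using the orthogonality of the $H_i$ does the same for the derivatives. Hence all $s+2$ coefficients vanish.

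(iii) Take $n=\lfloor J/2\rfloor+1$ distinct numbers $t\in(0,1)$, and let $v$ lie in the kernel of all $n$ matrices $\Psi(t,\dots,t)$. The nonnegative function $v^\top\Psi(x)v=\sum_if_i(x_i)$ vanishes at these points, so each $t$ minimizes each $f_i$ on $[0,1]$. Then $f_i-\min f_i$ has $n$ double roots and degree less than $2n$, so $f_i$ is constant. Thus $\Psi(x)v=0$ for all $x$, and $r_1\le rn$.

(iv) Identify $\operatorname{col}\Psi$ with $\mathbb R^r$, and suppose that $H_1,\dots,H_s$ are onto. By (A.2), $\ker H_1\subset\ker H_j$. So $H_j=K_jH_1$ with $K_j$ invertible, and (A.2) says that $K_2,\dots,K_s$ are skew-symmetric and anticommute. Each $K_j^2$ then commutes with all the $K_i$. Hence the matrices $K_j(-K_j^2)^{-1/2}$ are orthogonal, skew-symmetric and anticommuting, and the Hurwitz–Radon theorem gives $s\le\rho(r)$. ∎

### A.2 Four Lemmas

Let $g\sim N(0,\Pi)$, where $\Pi$ is an orthogonal projection. We use two standard facts. For symmetric $M$,
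$$E(g^\top Mg)^2\le(2+\operatorname{rank}M)\|M\|_F^2.\tag{A.3}$$
For $M\succeq0$ with $Eg^\top Mg>0$,
$$\Pr\{g^\top Mg\le s\,Eg^\top Mg\}\le\sqrt{es}.\tag{A.4}$$
For the second, let $X$ be the form divided by its mean. Then $Ee^{-\lambda X}\le(1+2\lambda)^{-1/2}$, and we take $\lambda=1/(2s)$ in Markov's inequality.

**Lemma A.1.** *Let $\varphi$ be a nonnegative subadditive function on the subsets of $[d]$ with $\varphi(\emptyset)=0$. Suppose that among any $k+1$ disjoint sets, one has $\varphi\le\theta$. Then $\varphi([d]\setminus S)\le(2k+1)\theta$ for some $S$ with $|S|\le k$.*

*Proof.* The set $S=\{i:\varphi(\{i\})>\theta\}$ has at most $k$ elements. From its complement, successively remove minimal sets with $\varphi>\theta$. Each has $\varphi\le2\theta$, there are at most $k$ of them, and the remainder has $\varphi\le\theta$. ∎

The next lemma is the main step. It uses the principle that a matrix with a large diagonal and small off-diagonal entries has high rank (see Alon, 2009).

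**Lemma A.2.** *There is an integer $n\le C_1\sqrt r\,65^r\kappa^{r+2}$, with $C_1$ absolute, for which the following holds. Let $\Phi_0\in\mathcal M_{r,\kappa}$, and let $y_1,\dots,y_{16n}$ be independent. Let $\Phi_j=\Phi_j(y_j)$ and $\Phi_{ij}=\Phi_{ij}(y_i,y_j)$ take values in $\mathcal M_{r,\kappa}$. Put $h(\Phi)=\|P_0^\perp P_\Phi\|_F^2$, where $P_0$ and $P_\Phi$ project onto $\operatorname{col}\Phi_0$ and $\operatorname{col}\Phi$. Then*
$$\min_jEh(\Phi_j)\le C\Big(\sum_{i\ne j}E\|\Delta_{ij}\|_F^2\Big)^{1/2},\qquad\Delta_{ij}=\Phi_i+\Phi_j-\Phi_0-\Phi_{ij}.$$

*Proof. Step 1: a kernel of bounded rank.* Let the columns of $U$ be an orthonormal basis of $\operatorname{col}\Phi_0$. Draw $g\sim N(0,P_0^\perp)$ independently of the $y_j$. For a symmetric matrix $\Phi$, write
$$\widetilde\Phi=(U,g)^\top\Phi\,(U,g)=\begin{pmatrix}a&b\\b^\top&\gamma\end{pmatrix}.$$
Then $\widetilde\Phi_0=a_0\oplus0$ with $I\preceq a_0\preceq\kappa I$. For $\Phi\in\mathcal M_{r,\kappa}$, the $(r+1)\times(r+1)$ matrix $\widetilde\Phi$ is positive semidefinite and singular, and $a\preceq\kappa I$.

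Put $\theta=(32\kappa)^{-2}$. Let $\mathcal N$ be a $(32\kappa)^{-1}$-net of the unit sphere of $\mathbb R^r$ with at most $(65\kappa)^r$ points. Let $\mathcal Z$ be a $(8\sqrt{r\kappa})^{-1}$-net of $[-111\kappa^{3/2},111\kappa^{3/2}]$ with $O(\sqrt r\kappa^2)$ points. Define the following subsets of $\mathcal M_{r,\kappa}$:
$$\begin{aligned}\mathcal C_u&=\{h\le\theta,\ u^\top(2a-a_0)u\le5/8\},&&u\in\mathcal N,\\\mathcal D_v&=\{v^\top\widetilde\Phi v\le1/4\},&&v\in\mathcal N\times\mathcal Z,\\\mathcal T&=\{2a-a_0\succeq I/2,\ \gamma\le4r\kappa\}.\end{aligned}$$
Define the kernel
$$F_g(\Phi,\Phi')=\sum_u1\{\Phi,\Phi'\in\mathcal C_u\}+\sum_v1\{\Phi,\Phi'\in\mathcal D_v\}-1\{\Phi,\Phi'\in\mathcal T\}\det(\widetilde\Phi+\widetilde\Phi'-\widetilde\Phi_0).$$
The determinant of a sum of two matrices of size $r+1$ expands into at most $4^{r+1}$ products of a minor of each. So $F_g$ is a sum of at most
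$$n=|\mathcal N|(1+|\mathcal Z|)+4^{r+1}$$
products $f(\Phi)f'(\Phi')$ of bounded functions.

*Step 2: the kernel is small off the diagonal.* Fix $i\ne j$. Put $M=\Phi_i+\Phi_j-\Phi_0$ and $\Delta=\Delta_{ij}$.

Suppose that $\Phi_i,\Phi_j\in\mathcal C_u$. For $w\in\ker\Phi_0$ and $\Phi\in\mathcal C_u$, we have $\|\Phi w\|\le\|w\|/32$ and $w^\top\Phi w\le\|w\|^2/1024$. Hence every unit vector $\zeta\in\operatorname{span}(Uu)\oplus\ker\Phi_0$ satisfies
$$\zeta^\top M\zeta\le\tfrac58+\tfrac1{16}+\tfrac1{512}<\tfrac34 .$$
This subspace has codimension $r-1$, so it contains a unit vector of $\operatorname{col}\Phi_{ij}$. At that vector $\zeta^\top\Phi_{ij}\zeta\ge1$. Thus $\|\Delta\|\ge1/4$.

If $\Phi_i,\Phi_j\in\mathcal D_v$, then $v^\top\widetilde Mv\le-1/2$, while $v^\top\widetilde\Phi_{ij}v\ge0$. Thus $\|\widetilde\Delta\|\ge1/(2\|v\|^2)$.

If $\Phi_i,\Phi_j\in\mathcal T$, then $\|\widetilde M\|\le C$. Since $\widetilde\Phi_{ij}$ is singular, $|\det\widetilde M|\le\|\widetilde M\|^r\|\widetilde\Delta\|\le C\|\widetilde\Delta\|$.

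Together these give $|F_g(\Phi_i,\Phi_j)|\le C(\|\Delta\|_F+\|\widetilde\Delta\|_F)$. Because $\operatorname{rank}\Delta\le4r$, (A.3) yields
$$E_gF_g(\Phi_i,\Phi_j)^2\le C\|\Delta_{ij}\|_F^2.\tag{A.5}$$

*Step 3: the kernel is large on the diagonal.* If $\Phi\in\mathcal T$, then $a$ is invertible, and singularity gives $\gamma=b^\top a^{-1}b$. Also
$$0\prec a-a_0/2\preceq\{1-1/(2\kappa)\}a,\qquad\text{so}\qquad(a-a_0/2)^{-1}\succeq\{1+1/(2\kappa)\}a^{-1}.$$
Therefore
$$-\det(2\widetilde\Phi-\widetilde\Phi_0)=2\det(2a-a_0)\{b^\top(a-a_0/2)^{-1}b-\gamma\}\ge2^{-r}\gamma/\kappa.\tag{A.6}$$
In particular, $F_g(\Phi,\Phi)\ge0$ for all $\Phi$ and $g$.

Call $g$ *good for* $\Phi$ if $h/12\le\gamma\le4r\kappa$, where $h=h(\Phi)$. We have $h\le E_g\gamma\le r\kappa$. By (A.4) and Markov's inequality, $g$ is good with probability at least $1/4$. For good $g$, we claim that
$$F_g(\Phi,\Phi)\ge c_1h(\Phi),\qquad c_1=2^{-r}/(12\kappa).\tag{A.7}$$
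If $2a-a_0\succeq I/2$, this follows from (A.6). Otherwise it suffices to place $\Phi$ in some $\mathcal C_u$ or $\mathcal D_v$, because $c_1h\le c_1r\le1$.

If $h\le\theta$, take a unit vector at which the form $2a-a_0$ is below $1/2$. Since $\|2a-a_0\|\le2\kappa$, moving to a nearest point $u\in\mathcal N$ changes the form by at most $1/8$. So $\Phi\in\mathcal C_u$.

If $h>\theta$, then $\gamma\ge\theta/12>0$, so $\widetilde\Phi$ has a kernel vector $(u,z)$ with $\|u\|=1$. From $\Phi^{1/2}(Uu+zg)=0$ we get $|z|\le\sqrt{\kappa/\gamma}\le111\kappa^{3/2}$. Let $v$ consist of nearest net points to $u$ and $z$. Then
$$(v^\top\widetilde\Phi v)^{1/2}\le\frac{\sqrt\kappa}{32\kappa}+\frac{\sqrt\gamma}{8\sqrt{r\kappa}}<\frac12 .$$
So $\Phi\in\mathcal D_v$, and (A.7) is proved.

*Step 4: comparing rank and trace.* Put $h_j=Eh(\Phi_j)$ and $h_*=\min_jh_j$. We may assume that $h_*>0$. Let
$$s_j(g)=E_y[h(\Phi_j)1\{g\text{ is good for }\Phi_j\}].$$
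Then $0\le s_j\le h_j$ and $E_gs_j\ge h_j/4$, so $\Pr_g(s_j\ge h_j/8)\ge1/8$. The number of $j$ with $s_j\ge h_j/8$ thus has mean at least $2n$ and is at most $16n$. It exceeds $n$ with probability at least $1/16$.

Fix such a $g$. On $\bigoplus_jL^2(y_j)$, consider the integral operator whose $(i,j)$ block has kernel $F_g(\Phi_i(y_i),\Phi_j(y_j))$. It has rank at most $n$. Its $j$th diagonal block has rank at most $n$ and trace $E_yF_g(\Phi_j,\Phi_j)\ge c_1s_j$, so that block has norm at least $c_1s_j/n$.

The block-diagonal part therefore has at least $n+1$ singular values of size $c_1h_*/(8n)$ or more. By Weyl's inequality, the off-diagonal part has norm at least this large. Bounding that norm by the Hilbert–Schmidt norm gives
$$\sum_{i\ne j}E_yF_g(\Phi_i,\Phi_j)^2\ge\{c_1h_*/(8n)\}^2 .$$
Averaging over $g$ and using (A.5) completes the proof. ∎

We will apply Lemma A.2 at a random base point, and the index that it selects depends on that point. The next lemma removes this dependence. It adapts volume-based selection (Deshpande et al., 2006), and we combine it below with the peeling idea of Agarwal et al. (2008).

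**Lemma A.3.** *Let $G_1,\dots,G_N$ be positive semidefinite $p\times p$ matrices. There is $\mathcal B\subset[N]$ with $|\mathcal B|\le r+1$ such that, for every $j$ and every orthogonal projection $\Pi$ of rank $p-r$,*
$$\operatorname{tr}(\Pi G_j)\le4(r+1)^2\max_{i\in\mathcal B}\operatorname{tr}(\Pi G_i).$$

*Proof.* We may assume that all $G_j$ are positive definite. Otherwise add $tI$ and let $t\to0$ along a sequence on which $\mathcal B$ is constant.

For indices $i_0,\dots,i_r$, with repetition allowed, draw independent vectors $w_s\sim N(0,G_{i_s})$. Let $\Omega$ be the volume that they span, which is positive almost surely. Choose the indices to maximize $E\Omega^2$, and let $\mathcal B$ be the set of these indices.

Draw $w\sim N(0,G_j)$ independently. Let $\Omega_s$ be the volume with $w_s$ replaced by $w$, and let $\omega_s$ be the $r$-dimensional volume with $w_s$ omitted. Write $w=\sum_sc_sw_s+w'$, with $w'$ orthogonal to all $w_s$. Then $|c_s|\Omega\le\Omega_s$ and $\|w'\|\omega_s\le\Omega_s$.

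The span of the $w_s$ has dimension $r+1$, so it contains a unit vector $u$ with $\Pi u=u$. Extend $u$ to an orthonormal basis of this span. Expanding the determinant along the $u$ coordinate gives
$$\Omega\le\sum_s|u^\top w_s|\,\omega_s\le\sum_s\|\Pi w_s\|\,\omega_s .$$
Combining these inequalities,
$$\|\Pi w\|\,\Omega\le\sum_s|c_s|\,\|\Pi w_s\|\,\Omega+\|w'\|\,\Omega\le2\sum_s\|\Pi w_s\|\,\Omega_s .$$
Now square, apply the Cauchy–Schwarz inequality and take expectations. The vector $w$ is independent of $\Omega$, each $w_s$ is independent of $\Omega_s$, and $E\Omega_s^2\le E\Omega^2$ by maximality. The result follows. ∎

**Lemma A.4.** *Let $\Phi,\Phi',\Phi''$ be i.i.d. in $\mathcal M_{r,\kappa}$, and let $P$ project onto $\operatorname{col}\Phi$. Then*
$$E\|P-EP\|_F^2\le(r+1)^2E\|P^\perp(\Phi'-\Phi'')\|_F^2 .$$

*Proof.* Let $\bar P=EP$ have eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ and orthonormal eigenvectors $e_i$. Put $Z=\Phi-E\Phi$. Taking expectations in $P^\perp\Phi=0$ gives $(I-\bar P)E\Phi=E[(P-\bar P)Z]$. Since $E\Phi\succeq\bar P$ and $E\|(P-\bar P)e_i\|^2=\lambda_i(1-\lambda_i)$, the $i$th diagonal entry yields
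$$\lambda_i(1-\lambda_i)\le\{\lambda_i(1-\lambda_i)\,E\|Ze_i\|^2\}^{1/2}.$$
Consequently,
$$E\|P^\perp(\Phi'-\Phi'')\|_F^2=2\sum_i(1-\lambda_i)E\|Ze_i\|^2\ge2\sum_i\lambda_i(1-\lambda_i)^2 .$$
As $\sum_i\lambda_i=r$, we have $1-\lambda_i\ge1/(r+1)$ for $i>r$. The same identity gives
$$E\|P-\bar P\|_F^2=\sum_i\lambda_i(1-\lambda_i)\le\sum_{i\le r}(1-\lambda_i)+\sum_{i>r}\lambda_i=2\sum_{i>r}\lambda_i .$$
The last two displays prove the lemma. ∎

### A.3 Proof of Theorem 3.2

Parts (i) and (ii) were proved in Section 4.2. For (3.1), put
$$\varphi(T)=E\|P-E(P\mid x_{-T})\|_F^2 .$$
This is the sum of the squared norms of the Hoeffding components of $P$ that involve a coordinate in $T$, so $\varphi$ is subadditive.

Let $N=16n(r+1)+1$, with $n$ from Lemma A.2. Then $N\le(C_0\kappa)^{r+2}$ for an absolute $C_0$. By Lemma A.1, it suffices to show that $\min_j\varphi(T_j)\le C\varepsilon$ for any disjoint sets $T_1,\dots,T_N$.

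Let $A$ be the $L^2$ projection of $\Psi$ onto the additive functions, and put $R=\Psi-A$. Draw $x,y,y'$ independently from $\nu$. Let $x^j$ and $x'^j$ be $x$ with its $T_j$ coordinates taken from $y$ and from $y'$, respectively. Let $x^{ij}$ be $x$ with its $T_i\cup T_j$ coordinates taken from $y$. Define
$$\begin{aligned}h_j(x)&=E[\|P^\perp(x)P(x^j)\|_F^2\mid x],\\e(x)&=\sum_jE[\|R(x^j)\|_F^2\mid x],\\\mathcal E(x)^2&=\sum_{i\ne j}E[\|\Psi(x^i)+\Psi(x^j)-\Psi(x)-\Psi(x^{ij})\|_F^2\mid x].\end{aligned}$$
The additive part cancels in the last expression. Hence $E\mathcal E^2\le16N^2\varepsilon^2$ and $Ee=N\varepsilon^2$.

The difference $A(x^j)-A(x'^j)$ does not depend on $x$. Let $G_j$ be the expectation of its square, and put $u_j(x)=\operatorname{tr}\{P^\perp(x)G_j\}$. Writing $A=\Psi-R$ gives
$$u_j(x)=E[\|P^\perp(x)\{A(x^j)-A(x'^j)\}\|_F^2\mid x]\le8\kappa^2h_j(x)+8e(x).\tag{A.8}$$

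Apply Lemma A.3 to $G_1,\dots,G_N$ and remove the resulting set. Repeat on the remaining indices until disjoint sets $\mathcal B_1,\dots,\mathcal B_{16n}$ have been removed. Some index $j$ is left. For every $t$ and every $x$, it satisfies
$$u_j(x)\le4(r+1)^2\max_{i\in\mathcal B_t}u_i(x).$$

Fix $x$ and choose a maximizing index in each $\mathcal B_t$. Apply Lemma A.2 to these $16n$ indices, with $\Phi_0=\Psi(x)$, $\Phi_i=\Psi(x^i)$ and $\Phi_{ii'}=\Psi(x^{ii'})$. One of them has $h_i(x)\le C\mathcal E(x)$. By (A.8),
$$u_j(x)\le C\{\mathcal E(x)+e(x)\}.$$
The index $j$ does not depend on $x$, so $Eu_j\le C(\varepsilon+\varepsilon^2)$.

Finally, apply Lemma A.4 conditionally on $x_{-T_j}$:
$$\varphi(T_j)\le(r+1)^2E\|P^\perp(x)\{\Psi(x^j)-\Psi(x'^j)\}\|_F^2\le C(Eu_j+\varepsilon^2)\le C(\varepsilon+\varepsilon^2).$$
Comparison with the additive function $0$ gives $\varepsilon\le\kappa\sqrt r$, so the right side is at most $C\varepsilon$. ∎

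### A.4 Proof of Theorem 3.3

Suppose that the result fails. Then there are functions $\Psi_n$ in the class, with arbitrary $p_n$ and $d_n$, such that $\varepsilon_n\to0$ and $V_r(\Psi_n)\ge\eta$. Let $A_n$ be the additive projection of $\Psi_n$.

We first bound the number of covariates. By Theorem 3.2, there are sets $S_n$ of bounded size with $E\|P_n-E(P_n\mid x_{S_n})\|_F^2\to0$. Passing to a subsequence and relabeling, we may assume that $S_n=[k]$. By Fubini's theorem, the other coordinates can be fixed at values $z_n$ such that
$$\|P_n(\cdot,z_n)-E(P_n\mid x_{[k]})\|_{L^2}\to0,\qquad\|\Psi_n(\cdot,z_n)-A_n(\cdot,z_n)\|_{L^2}\to0 .$$
Put $\Phi_n=\Psi_n(\cdot,z_n)$. The quantity $V_r^{1/2}$ is the $L^2$ distance from the projection to the functions of at most $r$ coordinates. Hence $\liminf V_r(\Phi_n)\ge\eta$.

We next extract a limit. Let $x^1,x^2,\dots$ be dense in $[0,1]^k$. By Gram–Schmidt, embed $\mathbb R^{p_n}$ isometrically in $\ell^2$ so that $\operatorname{col}\Phi_n(x^i)$ lies in the span of the first $ri$ basis vectors, for every $i$. A diagonal subsequence then converges at every $x^i$. The $\Phi_n$ have a common Lipschitz constant, so this subsequence converges uniformly in Hilbert–Schmidt norm to a limit $\Phi$.

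For $0<t\le1/2$, difference quotients give
$$\sup_x\|\partial_i(\Phi_n-\Phi_{n'})\|_F\le2t^{-1}\sup_x\|\Phi_n-\Phi_{n'}\|_F+2Lt^\alpha .$$
So the derivatives also converge uniformly, and $\Phi$ is continuously differentiable. It is positive semidefinite of rank $r$, with nonzero eigenvalues in $[1,\kappa]$. It is additive, because the additive functions are closed in $L^2$ and $\Phi$ is continuous.

By Theorem 3.1 on $\ell^2$, the projection $P_\Phi$ depends on at most $r$ coordinates. Moreover,
$$\|P_{\Phi_n}-P_\Phi\|_F^2=2\|P_\Phi^\perp P_{\Phi_n}\|_F^2\le2\|P_\Phi^\perp\Phi_n\|_F^2\le2\|\Phi_n-\Phi\|_F^2 .$$
Therefore $V_r(\Phi_n)\to0$, which is a contradiction. ∎

### A.5 Proof of Proposition 3.2

The non-additive Hoeffding components of $BB^\top$ are the matrices $B_iB_j^\top+B_jB_i^\top$ with $i<j$. Let $T_1,\dots,T_{r+1}$ be disjoint sets. Put $Y_j=\sum_{i\in T_j}B_i$ and $b=\min_j\sum_{i\in T_j}\beta_i$, and suppose that $b>0$. By orthogonality,
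$$\sum_{i<j}E\|Y_iY_j^\top+Y_jY_i^\top\|_F^2\le\varepsilon^2 .$$

Draw $g\sim N(0,I_p)$ and form the positive semidefinite $r\times r$ matrices $K_j=E_x[Y_j^\top gg^\top Y_j]$. For $i\ne j$, independence gives $\operatorname{tr}(K_iK_j)=E_x(g^\top Y_iY_j^\top g)^2$. Applying (A.3) to $(Y_iY_j^\top+Y_jY_i^\top)/2$, which has rank at most $2r$, yields
$$E_g\sum_{i\ne j}\operatorname{tr}(K_iK_j)\le(r+1)\varepsilon^2.\tag{A.9}$$

Each $\operatorname{tr}K_j$ is a nonnegative quadratic form in $g$ with mean at least $b$. Take $s=\{4e(r+1)^2\}^{-1}$. By (A.4) and a union bound, all $r+1$ traces exceed $sb$ with probability at least $1/2$. On this event, the normalized matrices $\bar K_j=K_j/\operatorname{tr}K_j$ satisfy
$$\sum_{i\ne j}\operatorname{tr}(\bar K_i\bar K_j)=\Big\|\sum_j\bar K_j\Big\|_F^2-\sum_j\|\bar K_j\|_F^2\ge\frac{(r+1)^2}r-(r+1)\ge1 .$$
All terms on the left are nonnegative, so the left side of (A.9) is at least $(sb)^2/2$. Thus $b\le16(r+1)^{5/2}\varepsilon$. Lemma A.1, with $\varphi(T)=\sum_{i\in T}\beta_i$ and $k=r$, completes the proof. ∎
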